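# Free Rotations on a Grid: A Sharp Convergence Threshold for Dynamical Optimal Transport with $\mathfrak{so}(d)$-Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meugang Toukam, von Renesse and Storn characterized the Procrustes–Wasserstein distance by a Benamou–Brenier problem in which rotations are free, and left the consistency of their discretization open. As written, that discretization has minimal value zero for all data. We keep its spatial operators, use the standard midpoint rule in time, and bound the rotation speed by $\Lambda\ge2\pi$. For centered measures in the unit ball, a sufficiently large box, and small mesh sizes $h,\tau$, the worst-case error in the distance is of exact order $\min\{1,\Lambda h^2+\Lambda^3\tau^2\}^{1/3}$ in every dimension $d\geq2$. The discrete values converge for all such data if and only if $\Lambda h^2+\Lambda^3\tau^2\to0$. Without a speed limit, and along refinements with $h^4/\tau\to0$, convergence fails on an open dense set of pairs.

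## 1 Introduction

The Benamou–Brenier formula [3] expresses the Wasserstein distance $W_2$ through a least kinetic energy. Meugang Toukam, von Renesse and Storn [11] add a rigid drift that carries no cost. For centered measures they prove that this modified Benamou–Brenier (MBB) problem computes the orientation-preserving Procrustes–Wasserstein distance:
$$
\bar d^2(\mu_0,\mu_1):=\min_{Q\in SO(d)}W_2^2(\mu_0,Q_\#\mu_1)=\min\Big\{\int_0^1\!\!\int\frac{|m|^2}{\rho}\ :\ \partial_t\rho+\operatorname{div}(m+\rho E_tx)=0\Big\},
$$
where $\rho$ joins $\mu_0$ to $\mu_1$ and $E_t\in\mathfrak{so}(d)$. They also prove conditional local convergence of a primal–dual method on a fixed grid, and explicitly leave mesh refinement untreated. A multi-marginal extension appears in [10]. We know of no refinement result for either problem.

Without the drift, refinement is well understood. Lavenant [9] proved that the staggered midpoint rule, combined with suitable spatial discretizations, converges with no relation between the step sizes. Ishida and Lavenant [7] obtained the rate $\sqrt h$ for the cost by discretizing the dual problem. Gladbach, Kopfer and Maas [6] showed that finite volume metrics can underestimate $W_2$ on meshes violating an isotropy condition.

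A free drift raises a different difficulty, already on Cartesian grids. A discrete rotation deforms a density slightly, and the minimization may repeat this deformation at no cost. How much rotation can a convergent scheme allow?

**Our contributions.** We use the spatial operators of [11] on a box containing $[-4,4]^d$, the time discretization of [9], and centered data in the unit ball. The rotation speed is bounded by $\Lambda\in[2\pi,\infty]$, and
$$\varepsilon:=\Lambda h^2+\Lambda^3\tau^2 .$$

1. **Error estimate.** The error in the distance is at most $C\min\{1,\varepsilon\}^{1/3}$, with no regularity assumption on the data (Theorem 1).
2. **Matching lower bound.** On every sufficiently fine grid there are smooth densities at distance of this order whose discrete distance is smaller by any prescribed factor (Theorem 2). Convergence for all data holds exactly when $\varepsilon\to0$ (Corollary 1).
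3. **Generic failure without a speed limit.** For $\Lambda=\infty$ and $h^4/\tau\to0$, the discrete values stay below $\bar d$ on an open dense set of pairs (Theorem 3).
4. **The centered time difference.** The scheme written in [11] has value zero. In the plane it remains inconsistent after prescribing two time levels at each end and imposing any fixed positive speed limit (Proposition 4).

Several tools are classical. Estimates through the dual problem appear in [7], and mollification of subsolutions in [8]. Our examples use the modified equation of a scheme [13]. The exponent $2/3$ is familiar for second-order advection schemes with data having one derivative [4]. Numerical dispersion is also known to obstruct the control of discretized waves [14].

## 2 A Discrete Modified Benamou–Brenier Problem

### 2.1 Definition of the discrete problem

Let $d\ge2$, and let $\mathcal P$ be the set of centered probability measures on the closed unit ball, with the metric $W_2$. Let $\Omega\supset[-4,4]^d$ be a box tiled by cubes of side $h\le1/20$. Their centers are the *nodes*, and $\langle u,v\rangle:=h^d\sum_xu(x)\cdot v(x)$. As in [11, Section 6.1], set
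$$
(\nabla_h\phi)_i(x):=\frac{\phi(x+he_i)-\phi(x-he_i)}{2h},\qquad\langle\operatorname{div}_hq,\phi\rangle:=-\langle q,\nabla_h\phi\rangle,
$$
where a value at a missing neighbor is replaced by $\phi(x)$. Data are discretized by
$$P\mu(x):=(2h)^{-d}\mu\big(x+[-h,h)^d\big).$$
We identify a grid density $\rho$ with the measure $h^d\sum_x\rho(x)\delta_x$. Then $P\mu$ is a probability measure and $W_2(P\mu,\mu)\le\sqrt d\,h$. We write $\|m\|_\rho^2:=h^d\sum_x|m|^2/\rho$, with $0/0=0$ and $|m|^2/0=\infty$ for $m\ne0$.

Let $N\ge2$, $\tau=1/N$ and $t_k=k\tau$. For any sequence, put $\bar u_k:=(u_k+u_{k+1})/2$.

**Definition 1 (Discrete MBB value).** For $\Lambda\in[2\pi,\infty]$, the number $D^2=D^2_{h,\tau,\Lambda}(\mu_0,\mu_1)$ is the infimum of the action $\tau\sum_{k=0}^{N-1}\|m_k\|^2_{\bar\rho_k}$ over all $\rho_k\ge0$, $m_k$, and $E_k\in\mathfrak{so}(d)$ of operator norm at most $\Lambda$, such that $\rho_0=P\mu_0$, $\rho_N=P\mu_1$ and
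$$
\frac{\rho_{k+1}-\rho_k}{\tau}+\operatorname{div}_h(m_k+\bar\rho_kE_kx)=0.\tag{1}
$$

For fixed $(E_k)$, the constraint is linear and the action is convex. Hence an average of solutions is a solution, with at most the average action. We call this *superposition*.

Constants $c,C>0$ depend only on $d$ and on fixed auxiliary functions, unless stated otherwise.

### 2.2 Projections and kernels

For a smooth vector field $j$ supported in $[-3,3]^d$, let $(\Pi j)_i(x)$ be the mean of $j_i$ over $\{x+z:z\in[-h,h]^d,\ z_i=0\}$. The divergence theorem gives
$$P\operatorname{div}j=\operatorname{div}_h\Pi j.\tag{2}$$
Put $p:=2d+4$. We call a function *flat* if it equals $F^p$ for some nonnegative $F\in C_c^\infty$.

**Lemma 1 (Flat kernels).** If $K$ is flat, $j\le2$ and $|z-z'|\le C_1\delta^{1/2}$, then
$$|\nabla^jK(z')|^2\le C\big(K(z)+\delta^{d+2}\big),$$
where $C$ depends on $K$ and $C_1$.

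*Proof.* We have $|\nabla^jK(z')|^2\le CF(z')^{2p-4}\le CF(z')^p\le C(F(z)^p+\delta^{p/2})$. ∎

We fix a flat probability density $K$ supported in the unit ball and set $K_\delta:=\delta^{-d}K(\cdot/\delta)$.

## 3 The Error Estimate

### 3.1 Testing in the rotating frame

**Proposition 1 (Lower estimate).** For $\mu_0,\mu_1\in\mathcal P$, one has $\bar d(\mu_0,\mu_1)\le D(\mu_0,\mu_1)+C\varepsilon^{1/3}$.

*Proof.* Put $\delta:=\varepsilon^{1/3}$, and let $(\rho,m,E)$ be admissible with action $A^2$. Since $\bar d\le2$, we may assume $\delta\le1/2$ and $A\le2$. Note that $h$ and $\Lambda\tau$ are at most $\delta^{3/2}$.

*Step 1 (Removing the boundary).* Choose a smooth function $\zeta$ with $|\zeta'|\le1$, $\zeta(r)=r$ for $r\le1$, and $\zeta(r)=0$ for $r\ge3$. The map $T(x):=\zeta(|x|)x/|x|$ is smooth and $1$-Lipschitz. It commutes with rotations, so $\nabla T(x)Ex=ET(x)$ for $E\in\mathfrak{so}(d)$.

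Let $Q_0=I$ and $\partial_tQ_t=E_kQ_t$ on $[t_k,t_{k+1}]$. Set
$$\nu_0:=(T_\#\rho_0)*K_\delta,\qquad\nu_1:=\big((Q_1^\top T)_\#\rho_N\big)*K_\delta .$$
Since $T$ fixes $\mu_0$ and $\mu_1$,
$$\bar d(\mu_0,\mu_1)\le W_2(\nu_0,\nu_1)+C\delta.\tag{3}$$

*Step 2 (A smooth potential).* The measures $\nu_i$ are supported in a fixed ball. Kantorovich duality [12, Theorem 5.10] and the Hopf–Lax formula [5, Section 3.3] provide a $C$-Lipschitz function $\varphi$ on $[0,1]\times\mathbb R^d$ with
$$\partial_t\varphi+\tfrac12|\nabla\varphi|^2=0\ \text{ a.e.},\qquad\int\varphi(1,\cdot)\,d\nu_1-\int\varphi(0,\cdot)\,d\nu_0=\tfrac12W_2^2(\nu_0,\nu_1).$$
Let $K^0$ be a flat probability density supported in $[0,1]$, and define
$$\psi(t,x):=\iint\varphi\big((1-\delta)t+\delta s,\ x+\delta z\big)K^0(s)K(z)\,ds\,dz .$$
Let $G(t,x)^2$ be the same average of $|\nabla\varphi|^2$. Then
$$\partial_t\psi=-\tfrac{1-\delta}2G^2,\qquad|\nabla\psi|\le G.$$
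If $(t',x')\in[0,1]\times\mathbb R^d$ is within $C\delta^{3/2}$ of $(t,x)$, then
$$|\nabla^j_{t,x}\psi(t',x')|\le C\delta^{1-j}\big(G(t,x)+\delta\big),\qquad j=1,2,3.\tag{4}$$
To see this, put one derivative on $\varphi$ and the others on the kernel. We have $|\nabla_{t,x}\varphi|\le C|\nabla\varphi|\le C$. By Lemma 1, the shifted and differentiated kernel is at most $C((K^0K)^{1/2}+\delta)$ on its bounded support. The Cauchy–Schwarz inequality gives (4).

*Step 3 (Consistency).* Set $\Phi(t,x):=\psi(t,Q_t^\top T(x))$ and $\Phi_k:=\Phi(t_k,\cdot)$. Since $\varphi$ is nonincreasing in time,
$$\langle\Phi_N,\rho_N\rangle-\langle\Phi_0,\rho_0\rangle\ge\tfrac12W_2^2(\nu_0,\nu_1).\tag{5}$$
Let $G_k(x):=G(t,Q_t^\top T(x))$ at $t=t_{k+1/2}$. At this time,
$$\partial_t\Phi+E_kx\cdot\nabla\Phi=-\tfrac{1-\delta}2G_k^2,\qquad|\nabla\Phi|\le G_k.$$
By (4) and the chain rule, for $t\in[t_k,t_{k+1}]$, $|x'-x|\le h$ and $i+j=3$,
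$$|\partial_t^i\nabla^j\Phi(t,x')|\le C\Lambda^i\delta^{-2}\big(G_k(x)+\delta\big).$$
The function $\Phi(t,\cdot)$ is constant on $\{|x|\ge3\}$. Thus $\nabla_h\Phi_k$ is the ordinary centered difference at every node, and it vanishes for $|x|>4$. Taylor's formula and the identity $\Lambda(h^2+\Lambda^2\tau^2)=\delta^3$ yield
$$
\frac{\Phi_{k+1}-\Phi_k}\tau+E_kx\cdot\nabla_h\bar\Phi_k\le-\tfrac{1-\delta}2G_k^2+C\delta(G_k+\delta),\qquad|\nabla_h\bar\Phi_k|\le G_k+C\delta(G_k+\delta).
$$

*Step 4 (Summation).* By (1), the left side of (5) equals
$$\tau\sum_k\Big\langle\frac{\Phi_{k+1}-\Phi_k}\tau+E_kx\cdot\nabla_h\bar\Phi_k,\ \bar\rho_k\Big\rangle+\tau\sum_k\langle\nabla_h\bar\Phi_k,m_k\rangle.$$
Each $\bar\rho_k$ has mass one. With $X^2:=\tau\sum_k\langle G_k^2,\bar\rho_k\rangle$ and $A\le2$, we obtain
$$\tfrac12W_2^2(\nu_0,\nu_1)\le-\tfrac{1-\delta}2X^2+(A+C\delta)X+C\delta^2\le\frac{(A+C\delta)^2}{2(1-\delta)}+C\delta^2.$$
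Hence $W_2(\nu_0,\nu_1)\le A+C\delta$, and (3) concludes the proof. ∎

### 3.2 Construction of competitors

The next lemma plays the role of the controllability property in [9].

**Lemma 2 (Controllability).** Let $\mu,\nu$ be probability measures on $[-2,2]^d$ and let $\ell\ge1$. There is a solution of (1) with $E=0$ that joins $P\mu$ to $P\nu$ in $2\ell$ steps and has action at most $C(W_2(\mu,\nu)+h)^2/(\ell\tau)$.

*Proof.* By superposition over an optimal coupling, it suffices to treat Dirac masses at points $y,z$. Their projections are uniform densities on blocks of $2^d$ nodes. Join them by blocks $\beta_0,\dots,\beta_I$, each obtained from the preceding one by a shift $\pm he_i$, with $h(I+1)\le C(|y-z|+h)$. For such a shift,
$$\beta_{j+1}-\beta_j=-\operatorname{div}_h\big(\pm2he_i\min\{\beta_j,\beta_{j+1}\}\big).$$
Let $\beta$ be the mean of the blocks. Then $\beta-\beta_0=-\operatorname{div}_hq$ with $|q|\le2h(I+1)\beta$. For the first $\ell$ steps, take
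$$\rho_k=\beta_0+\frac{k^2}{\ell^2}(\beta-\beta_0),\qquad m_k=\frac{2k+1}{\ell^2\tau}\,q.$$
Since $\bar\rho_k\ge(2k+1)^2\beta/(4\ell^2)$, their action is at most $16h^2(I+1)^2/(\ell\tau)$. The reversed construction joins $\beta$ to $\beta_I$. ∎

**Proposition 2 (Upper estimate).** For $\mu_0,\mu_1\in\mathcal P$, one has $D(\mu_0,\mu_1)\le\bar d(\mu_0,\mu_1)+C(h^2+\tau^2)^{1/3}$.

*Proof.* Put $\delta:=(h^2+\tau^2)^{1/3}$ and $B:=\bar d(\mu_0,\mu_1)$. Lemma 2 with $\ell=\lfloor N/2\rfloor$, and an idle step if necessary, gives $D\le C$. We may therefore assume that $\delta$ is small. Set
$$\ell:=\Big\lfloor\frac{\delta}{8\tau(B+\delta)}\Big\rfloor\ge1,\qquad L:=1-4\ell\tau.$$
Then $L\ge1/2$ and $1/L\le1+\delta/(B+\delta)$.

*Step 1 (Initial and final layers).* Let $\chi$ be the uniform density on $[-2,2]^d$, and put $\tilde\mu_i:=(1-\delta^2)\mu_i*K_\delta+\delta^2\chi$. Then $W_2(\mu_i,\tilde\mu_i)\le C\delta$. By Lemma 2, the first and last $2\ell$ steps connect $P\mu_i$ with $P\tilde\mu_i$ at total action $C\delta(B+\delta)$ or less.

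*Step 2 (One particle).* Shift the remaining time interval to $[0,L]$. Choose $Q$ with $W_2(\mu_0,Q^\top_\#\mu_1)=B$, and write $Q=e^{LE}$ with $E\in\mathfrak{so}(d)$ and $\|E\|\le\pi/L\le\Lambda$. For $y_0,y_1$ in the unit ball, let
$$y(t):=e^{tE}\big(y_0+\tfrac tL(y_1-y_0)\big),\qquad\text{so that}\quad|\dot y-Ey|=|y_1-y_0|/L.$$
Define
$$r_k:=P\big[K_\delta(\cdot-y(t_k))\big],\qquad q_k:=\frac1\tau\int_{t_k}^{t_{k+1}}\Pi\big[\dot y(t)K_\delta(\cdot-y(t))\big]dt.$$
By (2), equation (1) holds with $E_k=E$ and
$$\rho_k:=(1-\delta^2)r_k+\delta^2P\chi,\qquad m_k:=(1-\delta^2)q_k-\bar\rho_kEx.$$

Let $y_*,\dot y_*$ denote values at $t_{k+1/2}$, and put $e_k:=q_k-\dot y_*\bar r_k$. Both terms of $e_k(x)$ are symmetric averages about $(t_{k+1/2},x)$, of functions that agree at that point. Taylor's formula gives
$$|e_k(x)|\le C(h^2+\tau^2)\delta^{-d-2}H(x)=C\delta^{1-d}H(x),$$
where $H(x)$ is the supremum of $|\nabla^jK|$, $j\le2$, within distance $C\delta^{1/2}$ of $(x-y_*)/\delta$.

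The function $H$ vanishes unless $|x-y_*|\le2\delta$. On that set $P\chi=4^{-d}$, and Lemma 1 gives $H^2\le C\delta^d(\bar r_k+\delta^2)\le C\delta^d\bar\rho_k$. Consequently $\|e_k\|_{\bar\rho_k}\le C\delta$. From
$$m_k=(1-\delta^2)\big(\bar r_k(\dot y_*-Ex)+e_k\big)-\delta^2(P\chi)Ex$$
we conclude that $\|m_k\|_{\bar\rho_k}\le|y_1-y_0|/L+C\delta$.

*Step 3 (Superposition).* Average over an optimal coupling of $\mu_0$ and $Q^\top_\#\mu_1$. This joins $P\tilde\mu_0$ to $P\tilde\mu_1$ with action at most $(B+C\delta)^2/L$. Adding the layers gives $D^2\le B^2+C\delta(B+\delta)\le(B+C\delta)^2$. ∎

Since $\bar d\le2$ and $h^2+\tau^2\le\min\{1,\varepsilon\}$, the two propositions give the following result.

**Theorem 1 (Error estimate).** For all grids as in Section 2.1, all $\Lambda\in[2\pi,\infty]$ and all $\mu_0,\mu_1\in\mathcal P$,
$$|D_{h,\tau,\Lambda}(\mu_0,\mu_1)-\bar d(\mu_0,\mu_1)|\le C\min\{1,\Lambda h^2+\Lambda^3\tau^2\}^{1/3}.$$

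## 4 Sharpness of the Threshold

### 4.1 The defect of a discrete rotation

Let $Jx:=(-x_2,x_1,0,\dots,0)$ and $\partial_\theta u:=Jx\cdot\nabla u=\operatorname{div}(uJx)$. For smooth $u$ supported in the closed unit ball, define
$$\Gamma(u):=(Pu)Jx-\Pi(uJx).$$
Suppose that smooth densities $\sigma_k$ and fields $j_k$, supported in that ball, satisfy
$$\frac{\sigma_{k+1}-\sigma_k}\tau+\alpha_k\partial_\theta\bar\sigma_k+\operatorname{div}j_k=0.\tag{6}$$
By (2), a solution of (1) is then given by
$$\rho_k=P\sigma_k,\qquad E_k=\alpha_kJ,\qquad m_k=\Pi j_k-\alpha_k\Gamma(\bar\sigma_k).\tag{7}$$

**Lemma 3 (Size of the defect).**

1. With $\Xi(u)_i:=\frac16(Jx)_i\partial_i^2u$, one has $|\Gamma(u)-h^2\Pi\Xi(u)|\le C(h^2\|u\|_{C^1}+h^4\|u\|_{C^4})$.
2. If $u$ is flat, then $\|\Gamma(u)\|_{Pu}\le C_uh^2$.

*Proof.* (1) Let $A_i$ denote averaging over $[-h,h]$ in direction $i$. Then $Pu$ is the cross-sectional mean of $A_iu$. Moving the linear factor $(Jx)_i$ inside this symmetric mean changes the result by $O(h^2\|u\|_{C^1})$. It remains to use $A_iu-u=\frac{h^2}6\partial_i^2u+O(h^4\|u\|_{C^4})$.

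(2) Write $u=F^p$, and let $s$ be the maximum of $F$ on $x+[-h,h]^d$. Taylor's formula gives $|\Gamma(u)(x)|\le C_uh^2s^{p-2}$. Since $F$ is Lipschitz, $F\ge s/2$ on a proportion at least $c_us^d$ of the cube. Thus $Pu(x)\ge c_us^{p+d}$, and $|\Gamma(u)|^2/Pu\le C_uh^4$ because $p\ge d+4$. If $s=0$, the defect vanishes. Summation over the nodes gives the claim. ∎

### 4.2 Deformation by fast rotation

We first work in the plane. Fix a flat radial probability density $f$ that is positive exactly on $\{|x|<3/4\}$. Fix a smooth radial $g\not\equiv0$ with $0\le g\le f/8$, supported in the annulus $\mathcal A:=\{1/4\le|x|\le1/2\}$. For an integer $n\ge16$ and $a,b\ge0$, put
$$w:=g\,(\cos n\theta+\cos2n\theta),\qquad\sigma_{a,b}:=f+w-\frac a8\Delta\partial_\theta w-\frac b{12}\partial_\theta^3w.$$
For $d>2$, we multiply $\sigma_{a,b}$ by a fixed smooth radial probability density $\vartheta(x_3,\dots,x_d)$. We take $\vartheta$ supported in the ball of radius $1/2$, with variance per coordinate different from that of $f$.

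The last two terms of $\sigma_{a,b}$ shift the relative phase of the two angular modes. No exact rotation can do this, but a fast discrete rotation does it at little cost.

**Proposition 3 (Cheap nonrigid motion).** There are $\kappa_0,c,C>0$ with the following property. Let $\alpha\le\Lambda$ be a positive integer multiple of $2\pi$, and set
$$a:=\alpha h^2,\qquad b:=\alpha^3\tau^2,\qquad\kappa:=n^3(a+b).$$
If $\kappa\le\kappa_0$ and $a',b'\ge0$ satisfy $n^3(|a'-a|+|b'-b|)\le\kappa^2$, then $\sigma_{0,0},\sigma_{a',b'}\in\mathcal P$ and
$$\bar d(\sigma_{0,0},\sigma_{a',b'})\ge c\,\frac\kappa n,\qquad D(\sigma_{0,0},\sigma_{a',b'})\le C\Big(\kappa+\frac1n\Big)\frac\kappa n.$$
The second bound is achieved with $E_k=\alpha J$ for all $k$.

*Proof.* In Steps 1–4 we take $d=2$.

*Step 1 (An approximate solution).* Define
$$M:=\operatorname{div}\Xi=\tfrac16(x_1\partial_2^3-x_2\partial_1^3),\qquad\mathcal G:=aM+\tfrac b{12}\partial_\theta^3,\qquad U_tu(x):=u(e^{-\alpha tJ}x).$$
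If $x$ and $\xi$ have polar angles $\theta$ and $\phi$, then
$$x_1\xi_2^3-x_2\xi_1^3=\tfrac34|\xi|^2(x_1\xi_2-x_2\xi_1)-\tfrac14|x||\xi|^3\sin(\theta+3\phi).$$
The last term has mean zero under simultaneous rotation of $x$ and $\xi$. Since $\alpha$ corresponds to a whole number of turns,
$$\int_0^1U_{-s}MU_s\,ds=\tfrac18\Delta\partial_\theta.$$
With $z:=\sigma_{a',b'}-\sigma_{a,b}$, set
$$v^0(t):=U_tw,\qquad v^1(t):=U_t\Big(tz-\int_0^tU_{-s}\mathcal GU_sw\,ds\Big),\qquad v:=v^0+v^1.$$
Then $f+v(t)$ joins $\sigma_{0,0}$ to $\sigma_{a',b'}$, and
$$(\partial_t+\alpha\partial_\theta)v^0=0,\qquad(\partial_t+\alpha\partial_\theta)v^1=-\mathcal Gv^0+U_tz.$$
Put $\omega:=\alpha n\ge1$. We have $|\nabla^jz|\le C\kappa^2n^j$. The formulas for $v^0,v^1$ bound their spatial derivatives, and the equations then give, for $i+j\le5$,
$$|\partial_t^i\nabla^jv^0|\le C\omega^in^j,\qquad|\partial_t^i\nabla^jv^1|\le C\kappa\,\omega^in^j.\tag{8}$$

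The function $v$ is supported in $\mathcal A$, so $f+v\ge f/2$ for small $\kappa_0$. The operator $M$ shifts angular frequencies by at most $4$. Hence $v$ has no frequency of modulus at most $2$, and $f+v$ has the same mass, mean and covariance as $f$.

*Step 2 (The residual).* Write $v_k:=v(t_k)$ and
$$R_k:=\frac{v_{k+1}-v_k}\tau+\alpha\partial_\theta\bar v_k+aM\bar v_k.$$
We expand at $t_{k+1/2}$, using (8) and $\tau^2\omega^2\le\tau^2\omega^3\le\kappa$. The contribution of $v^0$ is
$$\tau^2\big(\tfrac1{24}\partial_t^3+\tfrac\alpha8\partial_\theta\partial_t^2\big)v^0+aMv^0+O(\tau^4\omega^5+\kappa\tau^2\omega^2)=\mathcal Gv^0+O(\kappa^2).$$
The contribution of $v^1$ is
$$-\mathcal Gv^0+U_tz+O(\kappa\tau^2\omega^3+\kappa an^3)=-\mathcal Gv^0+O(\kappa^2).$$
Thus $|R_k|\le C\kappa^2$.

All angular frequencies of $R_k$ lie within $8$ of $\pm n$ or $\pm2n$. There are boundedly many of them, each of modulus at least $n/2$. Termwise integration gives $R_k=\partial_\theta S_k$, where $S_k$ is supported in $\mathcal A$ and $|S_k|\le C\kappa^2/n$.

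*Step 3 (The discrete action).* Equation (6) holds with $\sigma_k=f+v_k$, $\alpha_k=\alpha$ and $j_k=a\Xi(\bar v_k)-S_kJx$. The momentum in (7) is
$$m_k=-\Pi(S_kJx)+\alpha\big(h^2\Pi\Xi(\bar v_k)-\Gamma(\bar v_k)\big)-\alpha\Gamma(f).$$
The first two terms are supported within $\sqrt2h$ of $\mathcal A$, where $\bar\rho_k\ge c$. Everywhere, $\bar\rho_k\ge Pf/2$. Lemma 3 and $h^2n^3\le1$ give
$$\|m_k\|_{\bar\rho_k}\le C\Big(\frac{\kappa^2}n+\alpha h^2n+\alpha h^4n^4+\alpha h^2\Big)\le C\Big(\frac{\kappa^2}n+\frac\kappa{n^2}\Big).$$

*Step 4 (Separation of the endpoints).* Let $\zeta_0$ be a smooth radial cutoff with values in $[0,1]$, vanishing near $0$ and equal to $1$ for $|x|\ge1/4$. For a probability measure $\sigma$, consider the bispectral quantity
$$\mathcal B(\sigma):=\big|\operatorname{Im}\big(c_n^2\,\overline{c_{2n}}\big)\big|,\qquad c_l:=\int\zeta_0e^{il\theta}\,d\sigma.$$
It is $O(2)$-invariant and $Cn$-Lipschitz for $W_2$. Moreover, $\mathcal B(\sigma_{0,0})=0$. We have $\int\Delta g=0$ and
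$$\Delta\partial_\theta(g\cos l\theta)=\big(l^3|x|^{-2}g-l\Delta g\big)\sin l\theta,\qquad\partial_\theta^3(g\cos l\theta)=l^3g\sin l\theta.$$
Therefore $\sigma_{a',b'}$ has $c_n=\gamma(1-i\lambda)$ and $c_{2n}=\gamma(1-8i\lambda)$, where
$$\gamma:=\frac12\int g,\qquad\lambda:=\frac{n^3}{2\gamma}\int\Big(\frac{a'}{8|x|^2}+\frac{b'}{12}\Big)g\ \in[c\kappa,C\kappa].$$
For small $\kappa_0$, this gives $\mathcal B(\sigma_{a',b'})=\gamma^3|6\lambda-8\lambda^3|\ge c\kappa$. Hence
$$\min_{O\in O(2)}W_2(\sigma_{0,0},O_\#\sigma_{a',b'})\ge c\kappa/n.\tag{9}$$

*Step 5 (Higher dimensions).* Multiplying the planar discrete solution by $P\vartheta$ preserves (1) and the action. For the lower bound, let $Q\in SO(d)$ be optimal and let $s$ be the distance it achieves.

Both endpoints have covariance $\Sigma=c_1I+c_2\mathsf P$, where $\mathsf P$ is the projection onto the first two coordinates and $c_2\ne0$ is fixed. Second moments are Lipschitz for $W_2$ on $\mathcal P$, so $\|\Sigma-Q\Sigma Q^\top\|\le Cs$. Thus $\|\mathsf PQ-Q\mathsf P\|\le Cs$, and the off-diagonal block $Q_{12}$ is $O(s)$. Since $Q_{11}Q_{11}^\top=I-Q_{12}Q_{12}^\top$, the block $Q_{11}$ is within $Cs$ of $O(2)$. Projecting onto the plane and using (9) gives $Cs\ge c\kappa/n$. ∎

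### 4.3 The lower bound and the convergence criterion

**Theorem 2 (Matching lower bound).** For every $\eta\in(0,1)$ there is $c_\eta>0$, depending also on $d$, with the following property. For all $h,\tau\le c_\eta$ and $\Lambda\in[2\pi,\infty]$, there are $\mu_0,\mu_1\in\mathcal P$ with smooth densities such that
$$\bar d(\mu_0,\mu_1)\ge c_\eta\min\{1,\Lambda h^2+\Lambda^3\tau^2\}^{1/3},\qquad D_{h,\tau,\Lambda}(\mu_0,\mu_1)\le\eta\,\bar d(\mu_0,\mu_1).$$
This remains true if $E_k$ is required to be constant in time.

*Proof.* With the constants of Proposition 3, fix $\kappa_1\le\kappa_0$ and $n_1\ge16$ such that $C(\kappa_1+1/n_1)\le\eta c$. Put $e_*:=\kappa_1/n_1^3$ and $e(\alpha):=\alpha h^2+\alpha^3\tau^2$. For small $h,\tau$ we have $e(2\pi)\le e_*$.

Let $\alpha$ be the largest multiple of $2\pi$ with $\alpha\le\Lambda$ and $e(\alpha)\le e_*$. Then $2\alpha>\Lambda$ or $e(2\alpha)>e_*$. Since $e(2\alpha)\le8e(\alpha)$, we obtain $e(\alpha)\ge\frac18\min\{\varepsilon,e_*\}$.

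Choose $n:=\lfloor(\kappa_1/e(\alpha))^{1/3}\rfloor\ge n_1$. Then $\kappa\in[\kappa_1/8,\kappa_1]$ and $\kappa/n\ge\frac18\kappa_1^{2/3}e(\alpha)^{1/3}$. Proposition 3 with $(a',b')=(a,b)$ gives the claim. ∎

**Remark 1.** Replacing $\mu_i$ by $P\mu_i$ changes $\min_QW_2(\mu_0,Q_\#\mu_1)$ by $O(h)$, which is negligible against $\min\{1,\varepsilon\}^{1/3}\ge h^{2/3}$. The scheme therefore underestimates the distance between its own discrete data.

**Corollary 1 (Convergence criterion).** Let $h_j,\tau_j\to0$ and $\Lambda_j\in[2\pi,\infty]$. Then $D_{h_j,\tau_j,\Lambda_j}\to\bar d$ pointwise on $\mathcal P\times\mathcal P$ if and only if
$$\Lambda_jh_j^2+\Lambda_j^3\tau_j^2\to0.$$
If this condition holds, convergence is uniform. Otherwise it fails for a fixed pair of smooth densities.

*Proof.* Sufficiency and uniformity follow from Theorem 1. Suppose that $\varepsilon_j$ is bounded below along a subsequence, and make the choices of the preceding proof with $\eta=1/2$. The frequencies $n_j$ are bounded. Along a further subsequence, $n_j=n$ and $(a_j,b_j)\to(a',b')$. Since $\kappa_j\ge\kappa_1/8$, Proposition 3 applies to the fixed pair $(\sigma_{0,0},\sigma_{a',b'})$ for large $j$. It gives $\bar d>0$ and $D_{h_j,\tau_j,\Lambda_j}\le\bar d/2$. ∎

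## 5 Generic Failure without a Speed Limit

The formulation in [11] places no bound on $E$. In that case the failure extends far beyond the examples above.

**Theorem 3 (Generic nonconvergence).** There is an open dense set $\mathcal O\subset\mathcal P\times\mathcal P$ such that
$$\limsup_{j\to\infty}D_{h_j,\tau_j,\infty}(\mu,\nu)<\bar d(\mu,\nu)$$
for all $(\mu,\nu)\in\mathcal O$ and all sequences of grids with $\tau_j\to0$ and $h_j^4/\tau_j\to0$. Moreover, there are pairs of smooth densities with $\bar d>0$ and $D_{h,\tau,\infty}=O(h^2\tau^{-1/2})$.

*Proof.* *Step 1 (A limiting pseudometric).* Define
$$D^*(\mu,\nu):=\lim_{\eta\downarrow0}\ \sup\big\{D_{h,\tau,\infty}(\mu,\nu):\ \text{grids with }\tau\le\eta,\ h^4\le\eta\tau\big\}.$$
Proposition 2 gives $D^*\le\bar d\le W_2$, and time reversal gives symmetry. For $N=N_1+N_2$, concatenate two solutions after multiplying their $m$ and $E$ by $N/N_i$. This gives
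$$D^2_{h,1/N,\infty}(\mu,\nu)\le\tfrac N{N_1}D^2_{h,1/N_1,\infty}(\mu,\sigma)+\tfrac N{N_2}D^2_{h,1/N_2,\infty}(\sigma,\nu).$$
Take $N_1=\lfloor\lambda N\rfloor$, pass to the limit, and optimize over $\lambda\in(0,1)$. The result is the triangle inequality for $D^*$. Hence $D^*$ is continuous and $\mathcal O:=\{D^*<\bar d\}$ is open.

*Step 2 (Pairs at distance zero).* Let $\mathcal U\subset\mathcal P$ consist of the smooth densities that are positive in the open unit ball and equal a multiple of $\exp(-1/(1-|x|^2))$ near its boundary. These densities are flat. The set $\mathcal U$ is dense: shrink a given measure, mollify it with an even kernel, and mix it with a small multiple of this radial density.

For $u\in\mathcal U$ and small $s>0$, the densities $\mu^\pm:=u\pm s\partial_\theta u$ belong to $\mathcal P$. Equation (6) holds with $j_k=0$ and
$$\sigma_0=\mu^+,\quad\alpha_0=2s/\tau,\qquad\sigma_k=\mu^-,\quad\alpha_k=0\quad(k\ge1).$$
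By (7) and Lemma 3, $D^2(\mu^+,\mu^-)\le C_us^2h^4/\tau$. Thus $D^*(\mu^+,\mu^-)=0$. On the other hand,
$$\int(\mu^+)^3-\int(\mu^-)^3=2s^3\int(\partial_\theta u)^3,$$
so $\bar d(\mu^+,\mu^-)>0$ whenever $\int(\partial_\theta u)^3\ne0$.

This last condition holds on a dense subset of $\mathcal U$. Indeed, let $g_0\ge0$ be a nonzero smooth radial function with compact support in the open ball, and let
$$v:=g_0\operatorname{Im}\big((x_1+ix_2)^2+(x_1+ix_2)^4\big).$$
Then $u+\lambda v\in\mathcal U$ for small $|\lambda|$. The cubic polynomial $\lambda\mapsto\int(\partial_\theta(u+\lambda v))^3$ has leading coefficient $12\int g_0^3(x_1^2+x_2^2)^4>0$, so it has finitely many zeros.

*Step 3 (Density of $\mathcal O$).* Suppose that $D^*=\bar d$ on a product $V\times V'$ of nonempty open sets. By Step 2, there are $\mu^\pm\in V$ with $D^*(\mu^+,\mu^-)=0<\bar d(\mu^+,\mu^-)$. The triangle inequality for $D^*$ gives
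$$\bar d(\mu^+,\cdot)=\bar d(\mu^-,\cdot)\quad\text{on }V'.\tag{10}$$

Fix $\nu_0\in V'$ and put $r:=\bar d(\mu^+,\nu_0)$. Let $\nu_1$ be a rotation of $\mu^+$ with $W_2(\nu_0,\nu_1)=r$. A geodesic $(\nu_t)$ between them stays in $\mathcal P$. Fix $t\in(0,1)$ with $\nu_t\in V'$. By (10), some rotation $\sigma$ of $\mu^-$ satisfies $W_2(\sigma,\nu_t)\le(1-t)r$. Again by (10), $W_2(\sigma,\nu_0)\ge r$.

The semiconcavity inequality [2, Theorem 7.3.2] states that
$$W_2^2(\sigma,\nu_t)\ge(1-t)W_2^2(\sigma,\nu_0)+tW_2^2(\sigma,\nu_1)-t(1-t)W_2^2(\nu_0,\nu_1).$$
Here it yields $(1-t)^2r^2\ge(1-t)^2r^2+tW_2^2(\sigma,\nu_1)$. Thus $\sigma=\nu_1$, contradicting $\bar d(\mu^+,\mu^-)>0$. ∎

## 6 Discussion: Why the Midpoint Rule?

The scheme in [11, Section 6] has an even number $N$ of levels $\rho_0,\dots,\rho_{N-1}$, of which the first and last are prescribed. Up to a factor $1/2$, it minimizes $\tau\sum_k\|m_k\|_{\rho_k}^2$ subject to
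$$\frac{\rho_{k+1}-\rho_{k-1}}{2\tau}+\operatorname{div}_h(m_k+\rho_kE_kx)=0,\qquad\rho_{-1}:=\rho_1,\quad\rho_N:=\rho_{N-2}.\tag{11}$$
The first assertion below is the familiar odd–even decoupling. The second shows that prescribing both parities is not enough, because the free drift can treat them differently.

**Proposition 4 (Inconsistency of the centered time difference).**

1. The minimal action under (11) is zero for all endpoint densities.
2. Let $d=2$ and fix $\Lambda>0$. Impose in addition $\|E_k\|\le\Lambda$, $\rho_0=\rho_1=P\mu_0$ and $\rho_{N-2}=\rho_{N-1}=P\mu_1$. There are smooth $\mu_0,\mu_1\in\mathcal P$ with $\bar d(\mu_0,\mu_1)>0$ whose minimal action is $O(h^4+\tau^4)$ as $h,\tau\to0$.

*Proof.* (1) Use the initial density at even levels and the final density at odd levels, with $m=0$ and $E=0$.

(2) Take $f,g$ from Section 4.2 and $n=16$. Let $X_+=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $X_-=X_+^\top$. Given $\alpha_\pm\in C_c^\infty(0,1)$, solve
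$$\dot Y_l=-il(\alpha_+X_++\alpha_-X_-)Y_l,\qquad Y_l(0)=(1,1)^\top,\qquad l\in\{n,2n\}.$$
Then $(u,v)^\top:=(f,f)^\top+g\operatorname{Re}\sum_lY_le^{il\theta}$ satisfies
$$\partial_tu+\alpha_+\partial_\theta v=0,\qquad\partial_tv+\alpha_-\partial_\theta u=0.$$

The two propagators are jointly generated by $Z_\pm:=-in(X_\pm,2X_\pm)$. Since
$$[[Z_+,Z_-],Z_\pm]=\pm2in^3(X_\pm,8X_\pm),$$
the real Lie algebra generated by $Z_\pm$ contains $(0,i(X_++X_-))$. By the Chow–Rashevskii theorem [1, Chapter 5], every element of the corresponding Lie group close enough to the identity is a finite product of factors $\exp(s_jZ_\pm)$ with $\sum|s_j|$ below a prescribed bound.

Apply this to $(I,e^{i\lambda(X_++X_-)})$ with small $\lambda\ne0$, and realize the factors by disjoint smooth bumps. We obtain controls with $|\alpha_\pm|\le\Lambda$ for which $u,v\ge f/2$. Both $u$ and $v$ join
$$\mu_0=f+g(\cos n\theta+\cos2n\theta)\quad\text{to}\quad\mu_1=f+g\big(\cos n\theta+\cos(2n\theta+\lambda)\big).$$
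These densities are not congruent, since $\mathcal B(\mu_0)=0$ and $\mathcal B(\mu_1)=\gamma^3|\sin\lambda|$.

For even $k$, take $\rho_k=Pu(t_k)$ and $E_k=\alpha_-(t_k)J$. For odd $k$, take $\rho_k=Pv(t_k)$ and $E_k=\alpha_+(t_k)J$. The truncation error in time has the form $\partial_\theta S_k$, with $S_k=O(\tau^2)$ supported in $\mathcal A$. By (2), equation (11) holds at odd levels with
$$m_k=-\Pi(S_kJx)-\alpha_+(t_k)\Gamma(v(t_k)),$$
and likewise at even levels. For small $\tau$, the endpoint conditions hold because the controls vanish near $0$ and $1$. Lemma 3, applied to $f$, $u-f$ and $v-f$, gives $\|m_k\|_{\rho_k}=O(h^2+\tau^2)$. ∎

**Conclusion.** With the midpoint rule and $\Lambda\geq2\pi$, convergence for all data requires exactly $\Lambda=o(\min\{h^{-2},\tau^{-2/3}\})$. The choice $\Lambda=2\pi$ loses nothing in the continuous problem and gives the worst-case order $h^{2/3}+\tau^{2/3}$, which no larger $\Lambda$ improves. These results concern global minimal values. They are compatible with the fixed-grid local convergence theorem of [11], and they make no claim about the implementation behind its experiments.
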